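# A short proof that stable CTLN motifs on at most four nodes are cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a recurrent network built from a directed graph. Curto, Geneson and Morrison proved that, in a nondegenerate CTLN with legal parameters, a nonempty set of at most four nodes supports a stable fixed point exactly when it is a target-free clique. Their proof works through a computer-generated list of graphs. We give a short, self-contained proof by hand. Its main step is an inequality between the number of missing edges in a support and the number of distinct patterns of missing inputs. The same inequality immediately gives their theorems on sparse supports and strong inhibition, and our preliminary lemma also gives their theorem on near-cliques.

## 1. Introduction

When a recurrent network serves as a model of memory, its stable fixed points represent what has been stored. One would therefore like to read them off from the wiring diagram. For CTLNs, Curto, Geneson and Morrison [1] showed how to do this for small supports, for strong inhibition, and for several families of graphs. This paper derives those results from one counting inequality and three elementary observations. We first describe the model.

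### 1.1. CTLNs and their fixed points

Let $G$ be a simple directed graph on $[n]=\{1,\dots,n\}$. Its CTLN is the system

$$
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,
\qquad
W_{ij}=\begin{cases}0& i=j,\\ -1+\varepsilon & j\to i,\\ -1-\delta & j\not\to i,\ j\ne i,\end{cases}
$$

where $[y]_+=\max\{y,0\}$. The parameters are *legal* if

$$
\theta>0,\qquad 0<\varepsilon<1,\qquad q:=\frac{\delta(1-\varepsilon)}{\varepsilon}>1 .
$$

The *support* of a fixed point $x^*$ is $\{i: x_i^*>0\}$. It is nonempty because $\theta>0$. A fixed point is called *stable* if it is locally asymptotically stable.

Write $W_\sigma$ for the principal submatrix indexed by $\sigma$, and $\mathbf 1$ for the all-ones vector. The network is *nondegenerate* if every matrix $I-W_\sigma$ is nonsingular and stays nonsingular when any one column is replaced by $\mathbf 1$.

**Graph terminology.** The subgraph induced on $\sigma$ is $G|_\sigma$. A set $\sigma$ is a *clique* if $i\to j$ for all distinct $i,j\in\sigma$. It is a *directed clique* if, for some ordering of its nodes, $i\to j$ whenever $i<j$. A *target* of $\sigma$ is a node outside $\sigma$ that receives an edge from every node of $\sigma$. A clique without a target is *target-free*.

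### 1.2. Earlier work: the target-free clique conjecture

Morrison, Degeratu, Itskov and Curto [2] conjectured that the supports of stable fixed points are exactly the target-free cliques. This holds for symmetric graphs [3] and oriented graphs [2]. The two principal cases established in [1] are supports of size at most four and parameters with $q>n^2-n-1$.

Geneson [4] disproved the general conjecture with a six-node example. He also showed that it holds for $n\ge3$ when $q\ge n-2-(n-3)\varepsilon/2$. This covers all legal parameters for three nodes, but omits the range $1<q<2-\varepsilon$ for four. Liu [5, 6] showed that no lower bound on $q$ independent of $n$ can restore the conjecture.

To our knowledge, the only previous proof of the full four-node theorem is the one in [1, Section 6]. It uses a parameter-independence theorem from [7] to justify a computer enumeration at one choice of parameters. The resulting non-cliques are sorted into seven groups. These are excluded using theorems on sparse graphs, oriented graphs, near-cliques, simply-added splits and composite graphs, together with computed determinant signs and individual eigenvalue estimates for three remaining graphs.

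### 1.3. Summary of results

In all four theorems, as in [1], **the CTLN is nondegenerate, its parameters are legal, and $\sigma\subseteq[n]$ is nonempty.** Our main goal is a short proof of [1, Theorem 1.6].

**Theorem 1.1.** *A set $\sigma$ with $|\sigma|\le4$ supports a stable fixed point if and only if it is a target-free clique.*

The tools for that proof also give the other three stability theorems announced in the introduction of [1]. None of the three is needed for Theorem 1.1.

**Theorem 1.2.** *If $|\sigma|\ge2$ and $G|_\sigma$ has at most $\binom{|\sigma|}{2}$ directed edges, then $\sigma$ supports no stable fixed point.*

The edge bound holds when all in-degrees in $G|_\sigma$ are below $|\sigma|/2$, which is the hypothesis of [1, Theorem 1.7]. It also holds for oriented graphs. Singletons must be excluded, since a sink is a target-free clique.

**Theorem 1.3.** *Suppose $\sigma$ is not a clique, but is a directed clique or becomes a clique when one node is deleted. Then $\sigma$ supports no stable fixed point.*

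This is [1, Theorem 1.8].

**Theorem 1.4.** *If $q\ge|\sigma|-1$, then $\sigma$ supports a stable fixed point if and only if it is a target-free clique.*

Since $n^2-n-1\ge n-1$ for $n\ge2$, this contains [1, Theorem 1.9]. Remark 3.2 recovers the slightly larger range of [4].

### 1.4. Discussion

Several of our tools come from earlier work. In Lemma 2.2, part (a) is the graphical domination rule of [7]. The rank-one identity behind part (b) appears in [4, Lemma 2.1], and the root-of-unity argument for part (c) appears in the proof of [4, Theorem 4.1]. We prove all three below.

The closest precedent for our main inequality, Lemma 3.1, is also [4, Theorem 4.1]. There Geneson removes the eigenvalues $\varepsilon$ contributed by nodes joined in both directions to all others. He then tests the second coefficient of the remaining characteristic polynomial. Repeated eigenvalues $\varepsilon$ are also used in [1, Sections 5 and 6] and [5, Lemma 2.2], and a related edge bound in the limit $\varepsilon\to0$ is [6, Theorem 1.2].

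The simplification here is to apply the second-coefficient test after removing one eigenvalue for *every* repeated row of $I-W_\sigma-\varepsilon I$. A linear strong-inhibition bound then follows in one line, without using positivity of the fixed point or any cycle argument. On four nodes, the inequality forces all rows to be distinct and at most five edges to be missing, after which Lemma 2.2 finishes the proof.

Theorem 1.1 cannot be extended to size six, by [4]. We do not address size five, nor do we revisit the count of target-free cliques in [1].

Section 2 reduces the problem to linear algebra and collects the three observations. Section 3 proves the inequality and Theorems 1.2 and 1.4. Sections 4 and 5 prove Theorems 1.3 and 1.1.

## 2. Preliminaries

### 2.1. Fixed points and stable motifs

Fix a nonempty set $\sigma$, and put

$$
s=|\sigma|,\qquad a=1-\varepsilon,\qquad \eta=\varepsilon+\delta .
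$$

Legality gives $a>0$ and $\eta>2\varepsilon$. For $i\in\sigma$, the set of *missing inputs* of $i$ is

$$
N_i=\{j\in\sigma\setminus\{i\}: j\not\to i\}.
$$

Thus $\sigma$ is a clique exactly when every $N_i$ is empty. Let $N$ be the zero-one matrix whose row $i$ is the indicator of $N_i$, and let $J=\mathbf 1\mathbf 1^T$. Then

$$
A:=I-W_\sigma=\varepsilon I+aJ+\eta N .
$$

Call $A$ *positive stable* if all its eigenvalues have positive real part. Following [1], call $\sigma$ a *stable motif* if $A$ is positive stable and $A^{-1}\mathbf 1$ has positive entries. The next lemma is standard (see [1, 4, 7]).

**Lemma 2.1.** *The support of a stable fixed point is a stable motif. A nonempty clique supports a stable fixed point if and only if it is target-free.*

*Proof.* A vector $x^*$ that is positive on $\sigma$ and zero elsewhere is a fixed point exactly when

$$
Ax^*_\sigma=\theta\mathbf 1
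\qquad\text{and}\qquad
y_k:=\theta+\sum_{j\in\sigma}W_{kj}x_j^*\le0\quad(k\notin\sigma).
$$

If some $y_k=0$, then the solution of $(I-W_{\sigma\cup\{k\}})z=\theta\mathbf 1$ has $z_k=0$. By Cramer's rule, this contradicts nondegeneracy. Hence the system is affine near a fixed point, with linear part

$$
\begin{pmatrix}-A&*\\0&-I\end{pmatrix}.
$$

The fixed point is therefore stable exactly when $A$ is positive stable. This gives the first assertion.

For a clique, $A=\varepsilon I+aJ$ is positive definite, and $Ax_\sigma^*=\theta\mathbf 1$ gives $x^*_\sigma=\theta\mathbf 1/(\varepsilon+sa)$. If exactly $h$ nodes of $\sigma$ send no edge to $k\notin\sigma$, then

$$
y_k=\frac{\theta(\varepsilon-h\eta)}{\varepsilon+sa}.
$$

This is positive for $h=0$ and negative for $h\ge1$, which gives the second assertion. ∎

For each of the four theorems, it now suffices to show that no non-clique satisfying its hypotheses is a stable motif.

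### 2.2. Three constraints on stable motifs

A *missing cycle* is a sequence of distinct nodes $i_t\in\sigma$, indexed by $t\in\mathbb Z/\ell\mathbb Z$ with $\ell\ge2$, such that $i_{t+1}\in N_{i_t}$ for all $t$.

**Lemma 2.2.** *Let $\sigma$ be a stable motif.*

*(a) If $i\in N_k$, then $N_i\not\subseteq N_k$, and in particular $N_i\neq\emptyset$. Consequently, if $\sigma$ is not a clique, it contains a missing cycle.*

*(b) $\det(\varepsilon I+\eta N)>0$.*

*(c) Every missing cycle contains a node $k$ with $|N_k|\ge2$.*

*Proof.* Put $x=A^{-1}\mathbf 1$ and $M=\varepsilon I+\eta N=A-aJ$. Then $Mx=\gamma\mathbf 1$, where $\gamma=1-a\mathbf 1^Tx$. Since $x$ is positive, so is $Mx$, and hence $\gamma>0$.

(a) If $i\in N_k$ and $N_i\subseteq N_k$, then

$$
(Mx)_k\ \ge\ \varepsilon x_k+\eta x_i+\eta\sum_{j\in N_i}x_j\ >\ (Mx)_i ,
$$

although both equal $\gamma$. This proves the first statement. If some $N_k$ is nonempty, we can therefore start at $k$ and pass from a node to one of its missing inputs indefinitely. The first repetition closes a missing cycle.

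(b) We have $M=A(I-ax\mathbf 1^T)$, so $\det M=\gamma\det A$. A real positive stable matrix has positive determinant.

(c) Suppose instead that $N_{i_t}=\{i_{t+1}\}$ for all $t$. Choose an $\ell$-th root of unity $\omega$ with $\operatorname{Re}\omega\le-1/2$: take $-1$ for even $\ell$, and $-e^{\pi\sqrt{-1}/\ell}$ for odd $\ell$. Let $u$ have entry $\omega^{-t}$ at $i_t$ and zero off the cycle. Then $u^TJ=0$ and $u^TN=\omega u^T$. So $\varepsilon+\eta\omega$ is an eigenvalue of $A$. Its real part is at most $\varepsilon-\eta/2<0$, a contradiction. ∎

## 3. Counting missing edges and proofs of Theorems 1.2 and 1.4

Let $m=\sum_{i\in\sigma}|N_i|$ be the number of missing edges. Let $r\le s$ be the number of distinct sets among the $N_i$, counting the empty set if it occurs. The parameters enter through the quantity

$$
\kappa:=\frac{a\eta}{\varepsilon(1-\varepsilon/2)}=2+\frac{q-1}{1-\varepsilon/2}\ \ge\ q+1\ >\ 2 .
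$$

**Lemma 3.1.** *If $\sigma$ is not a clique and $A$ is positive stable, then*

$$
\kappa m<s(r-1).
$$

*In particular, $2m<s(r-1)$.*

*Proof.* If $j\in N_i$, then $N_i\ne N_j$, so $r\ge2$. The matrix $B=A-\varepsilon I=aJ+\eta N$ has $r$ distinct rows and hence rank at most $r$. List its eigenvalues, with multiplicity, as $\mu_1,\dots,\mu_r$ followed by $s-r$ zeros. Its trace and the sum of its $2\times2$ principal minors give

$$
\sum_k\mu_k=sa,\qquad
\sum_{k<l}\mu_k\mu_l=\sum_{\substack{i,j\in\sigma\\ i<j}}\big(a^2-(a+\eta N_{ij})(a+\eta N_{ji})\big)\le-a\eta m .
$$

The numbers $\mu_k+\varepsilon$ are eigenvalues of $A$, and their list is closed under conjugation. Thus $\prod_{k=1}^r(z+\mu_k+\varepsilon)$ is a product of real linear and quadratic factors with positive coefficients. Its coefficient of $z^{r-2}$ is therefore positive:

$$
\begin{aligned}
0<\sum_{k<l}(\mu_k+\varepsilon)(\mu_l+\varepsilon)
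&\le-a\eta m+(r-1)\varepsilon sa+\binom r2\varepsilon^2\\
&\le-a\eta m+s(r-1)\,\varepsilon(1-\varepsilon/2).
\end{aligned}
$$

The last step uses $r\le s$ and $a=1-\varepsilon$. Dividing by $\varepsilon(1-\varepsilon/2)$ completes the proof. ∎

**Proof of Theorem 1.2.** The hypotheses give $2m\ge s(s-1)>0$. Since $r\le s$, Lemma 3.1 shows that $A$ is not positive stable. ∎

**Proof of Theorem 1.4.** At least $r-1$ of the sets $N_i$ are nonempty, so $m\ge r-1$. For a non-clique stable motif, Lemma 3.1 then gives $q+1\le\kappa<s$, contrary to hypothesis. ∎

**Remark 3.2.** In a non-clique stable motif, Lemma 2.2(a,c) supplies a set $N_k$ of size at least two, so in fact $m\ge r$. Hence $\kappa<s(1-1/r)\le s-1$. This rearranges to $q<s-2-(s-3)\varepsilon/2$, the bound of [4, Theorem 4.1].

**Remark 3.3.** The technical form of the strong-inhibition theorem, [1, Theorem 3.3], has a further clause: $\sigma$ is not a stable motif if $G|_\sigma$ has maximum in-degree $d<s-1$ and $\delta>\varepsilon d/(s-1-d)$. The argument in [1] is already short, and we include it for completeness. Every row sum of the positive matrix $A$ is at least $s+(s-1-d)\delta-d\varepsilon>s$. The Perron eigenvalue is at least the smallest row sum, so it exceeds $\operatorname{tr}A=s$. Some other eigenvalue must then have negative real part.

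## 4. Missing cycles and proof of Theorem 1.3

A near-clique has very few possible missing cycles, so Lemma 2.2 alone excludes it.

**Proof of Theorem 1.3.** Suppose $\sigma$ is a stable motif. As it is not a clique, it contains a missing cycle by Lemma 2.2(a).

If $\sigma$ is a directed clique, then $j\in N_i$ implies $j>i$ in the defining order. This rules out a missing cycle.

If $\sigma\setminus\{k\}$ is a clique, then $N_i\subseteq\{k\}$ for every $i\ne k$. So every missing cycle has length two and passes through $k$. Let $c\ge1$ be their number. Only the identity and the $c$ corresponding transpositions contribute to the determinant, and

$$
\det(\varepsilon I+\eta N)=\varepsilon^{s-2}(\varepsilon^2-c\eta^2)<0 .
$$

This contradicts Lemma 2.2(b). ∎

## 5. Motifs on at most four nodes and proof of Theorem 1.1

Below, (a), (b) and (c) refer to the parts of Lemma 2.2.

**Proof of Theorem 1.1.** Suppose $\sigma$ is a non-clique stable motif with $s\le4$. By (a) and (c), some $N_k$ has at least two elements. Each of those elements has a missing input of its own, by (a), so $m\ge2|N_k|\ge4$. Lemma 3.1 gives

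$$
8\le2m<s(r-1),\qquad r\le s\le4 .
$$

Hence $s=r=4$, $m\le5$ and $|N_k|=2$. In particular, **the four sets $N_i$ are distinct.** Label the nodes so that $N_4=\{1,2\}$. By (a), each of $N_1$ and $N_2$ contains $3$ or $4$.

Suppose $N_3=\emptyset$. Then $3$ lies in no $N_i$, by (a), so both $N_1$ and $N_2$ contain $4$. They are distinct and have total size at most three. Up to exchanging the labels $1$ and $2$, this gives $N_1=\{4\}$ and $N_2=\{1,4\}$, which violates (a).

So $N_3\ne\emptyset$, and $m\le5$ forces $N_1,N_2,N_3$ to be distinct singletons. Up to the same exchange, $N_1=\{4\}$ and $N_2=\{3\}$. Distinctness excludes $N_3=\{4\}$, and (c) excludes $N_3=\{2\}$. Thus $N_3=\{1\}$, and

$$
\det(\varepsilon I+\eta N)=
\det\begin{pmatrix}
\varepsilon&0&0&\eta\\
0&\varepsilon&\eta&0\\
\eta&0&\varepsilon&0\\
\eta&\eta&0&\varepsilon
\end{pmatrix}
=\varepsilon^4-\varepsilon^2\eta^2-\eta^4<0 .
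$$

This contradicts (b). Every stable motif on at most four nodes is therefore a clique, and the theorem follows from Lemma 2.1. ∎
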